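\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\sO}{\widetilde O}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Recursive Randomized Augmentation:\\
the Characteristic Polynomial of an Integer Matrix\\
at the Bit Cost of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
We compute the characteristic polynomial of any $n\times n$ matrix with
$b$-bit integer entries in an expected number $\sO(n^{\omega}b)$ of bit
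operations. Here $\omega\in(2,3]$ is any fixed feasible exponent of matrix
multiplication, and $\sO$ hides polylogarithmic factors. The algorithm is of
Las Vegas type: the output polynomial is always correct.
\item
The fastest earlier algorithm known to us, by Kaltofen and Villard, is of
Monte Carlo type. Its published exponents are $2.698$ with fast and $3.2$ with
classical matrix multiplication.
\item
At the same cost we obtain the minimal polynomial and the Frobenius normal
form. These two outputs are correct with probability at least $3/4$ but are
not certified.
\item
Consequently all eigenvalues and singular values of an integer matrix, however
ill-conditioned or defective, can be computed with relative errors at most
$2^{-\tau}$ at the expected bit cost $\sO(n^{\omega}b+n^2\tau)$.
\item
We border the matrix $xI-A$ with random rows and columns, and then repeatedly
narrow the border while raising the precision. After the first few products,
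this recursion never uses the matrix $A$ again.
\item
Over a sufficiently large field of characteristic $0$ or greater than $n$, the
algorithm computes the characteristic polynomial of a polynomial matrix of
degree $d$ in expected $\sO(n^{\omega}d)$ field operations.
\end{itemize}
\end{abstract}

\paragraph{\bf 2020 Math. Subject Classification:}
68W30, 65F15, 68W20, 15A21, 68Q25

\paragraph{\bf Key Words:}
Randomized augmentation; Characteristic polynomial; Frobenius form;
Ill-conditioned eigenvalues; Bit complexity; Block Hankel matrices

%------------------------------------------------------------------------------
\section{Introduction}\label{sintro}

\subsection{The bit cost of ill-conditioning: outline}\label{sout}

Pan and Zhao \cite{PZ14} append random rows and columns to a matrix in order
to confine the effect of its small singular values to a problem of small size.
They also propose to proceed recursively, decreasing the size while increasing
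the precision \cite[Remark 3.4]{PZ14}, and to reserve extended precision for
the few operations that involve the border \cite[Section 8]{PZ14}. A general
question lies behind these recipes. Must an ill-conditioned matrix problem
cost more bit operations than a well-conditioned one?

For eigenvalues the known gap is wide. A matrix can be diagonalized with a
small backward error in nearly matrix multiplication time \cite{BGKS23} (see
also \cite{C26}). A perturbation of norm $\delta$, however, can move the
eigenvalues of an $n\times n$ Jordan block by $\delta^{1/n}$. To guarantee
$\tau$ correct bits in this way one needs a precision of order $n\tau$. Exact
computation of the characteristic polynomial by Chinese remaindering also
loses a factor of $n$, because its coefficients can be $n$ times longer than
the input entries. Kaltofen and Villard \cite{KV04} saved a part of this
factor. We remove all of it, up to logarithms.

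\begin{theorem}\label{thmain}
Fix a feasible exponent $\omega\in(2,3]$ of matrix multiplication (see Section
\ref{sdef}). There is a randomized algorithm that, for any matrix
$A\in\Z^{n\times n}$ with entries at most $2^b$ in absolute value, performs an
expected number $\sO(n^{\omega}b)$ of bit operations and outputs

(i) the polynomial $\det(xI-A)$, with no possibility of error, and

(ii) a list of polynomials that, with probability at least $3/4$, is the list
of the invariant factors of $A$, and so gives its minimal polynomial and its
Frobenius form.
\end{theorem}

A majority vote over $O(k)$ runs decreases the error probability in part (ii)
to $2^{-k}$.

\begin{corollary}\label{coeig}
For the same matrix $A$ and any $\tau\ge1$, a Las Vegas algorithm approximates
all $n$ eigenvalues and all $n$ singular values of $A$, each with a relative
error at most $2^{-\tau}$, at the expected bit cost
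$\sO(n^{\omega}b+n^2\tau)$.
\end{corollary}

The corollary assumes nothing about symmetry, condition numbers, spectral gaps
or Jordan structure. It concerns the matrix as it is stored, and so it does
not remove the effect of errors already present in the input.

\subsection{Recursive augmentation}\label{srec}

Let $U$ and $V$ be random integer $n\times m$ matrices. Apply to $xI-A$ what
is called northwestern augmentation in \cite{PZ14},
\begin{equation}\label{eqaug}
xI-A\ \longrightarrow\ K(x)=\begin{pmatrix}O&V^T\\ U&xI-A\end{pmatrix}.
\end{equation}
The Schur complement of $xI-A$ in $K(x)$ is $-\sum_{k\ge0}S_kx^{-k-1}$ for
$S_k=V^TA^kU$. We call $m$ the {\em width} of the border and the matrices
$S_k$ its {\em moments}. For $m=n$ the first few moments are cheap. For $m=1$
the first $2n$ moments are likely to reveal the minimal polynomial of $A$. We
pass from the former data to the latter by using two observations, which we
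state here up to logarithmic factors.

\begin{itemize}
\item
The moments of width $m$ are likely to satisfy a matrix recurrence of order
about $n/m$, which can be found from about $2n/m$ of them. This is well known.
\item
The coefficients of that recurrence are very long fractions, but the next
$O(n/m)$ moments are integers of only $nb/m$ bits. To compute these moments
exactly, it is enough to know the recurrence modulo an integer of $nb/m$ bits.
\end{itemize}

Thus we can double the number of known moments at the bit cost
$$m^{\omega}\cdot\frac nm\cdot\frac{nb}m=n^2m^{\omega-2}b\le n^{\omega}b.$$
Having twice as many moments, we can halve the width. Since we know the
moments as integers, and not just as residues, we can also switch to a longer
modulus and repeat the process. At every stage the data occupy about $n^2b$
bits.

Certification of the output needs another idea. A narrow border cannot capture
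an eigenspace whose dimension exceeds its width, and we must exclude the
possibility that an eigenvalue has been lost in this way. We maintain a
polynomial $G$ such that, modulo the current modulus $q$, the border generates
the range of $G(A)$. Squaring $G$ upgrades this property from $q$ to $q^2$
with no computation (Lemma \ref{lesq}). When the border finally disappears, we
have $G(A)\equiv O$ modulo an integer so large that $G(A)=O$. Each narrowing
costs a constant factor in this argument, and so we narrow the border only
$O(\log\log n)$ times, by rapidly growing factors.

\subsection{Some related works}\label{srel}

Over a field, the characteristic polynomial and the Frobenius form can be
computed in $\sO(n^{\omega})$ operations \cite{K85}, \cite{S01}. This gives
the bit cost $\sO(n^{\omega+1}b)$ for the characteristic polynomial over $\Z$.
Storjohann reduced determinants and linear systems to matrix multiplication,
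both over polynomials \cite{S03} and over the integers \cite{S05}, and the
same has been done for the integer Smith form (see \cite{BLS23}). These
algorithms also trade dimension for precision. To our knowledge, no such
reduction has been published for the characteristic polynomial over either
ring.

The closest work is \cite{KV04}. It computes the characteristic polynomial and
the Frobenius form by a Monte Carlo algorithm at the bit cost
$(n^{\eta}b)^{1+o(1)}$. Here $\eta=3.2$ with classical matrix multiplication,
and $\eta<2.698$ with the fast algorithms of that time. Faster matrix
multiplication decreases $\eta$, but only to $2.5$ even for $\omega=2$. That
algorithm uses the same moments as ours, for a single width $m$. It computes
them from $A$ by baby steps and giant steps and then processes their
recurrence with the full precision of about $nb$ bits. Our new ingredients are
the recursion over the widths, in which the moments are recovered over $\Z$ at
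every stage, and the error-free certification of Section \ref{scomp}. (The
interactive certificates of \cite{DK14} allow a small probability of error.)

We borrow several tools. The use of the moments goes back to Wiedemann
\cite{W86} and Coppersmith \cite{C94}. Theorem \ref{thgen} is essentially
known from the analysis of their methods in \cite{V97} and \cite{KV04}; we
prove it by an argument of the kind used by Flanders \cite{F62}. Random
modifications of a fixed rank served to isolate invariant factors in
\cite{EGV00}. Section \ref{shank} combines approximant bases \cite{BL94},
\cite{GJV03} with Dixon's lifting \cite{D82}. Section \ref{scand} adapts
Storjohann's recovery of the Frobenius form from the minimal polynomial and a
single modular image, which is also used in \cite{KV04}.

\subsection{Organization of the paper}\label{sorg}

Part I consists of Sections \ref{smom} and \ref{srecov}, which specify the
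algorithms and bound their cost. Part II contains their analysis: Section
\ref{scomp} shows that a wrong characteristic polynomial is never accepted,
and Section \ref{srand} bounds the probability of failure. In Part III,
Section \ref{sext} treats eigenvalues, singular values and polynomial
matrices, and Section \ref{sconc} lists some open problems. The Appendix
states the known algorithms that we call.

\subsection{Some basic definitions}\label{sdef}

We call $\omega$ {\em feasible} if two $n\times n$ matrices with $\beta$-bit
integer entries can be multiplied in $\sO(n^{\omega}\beta)$ bit operations. We
fix a feasible $\omega\in(2,3]$, for example, $\omega=3$ or $\omega=2.372$
\cite{ADVXXZ25}. The symbol $\sO$ hides powers of the logarithms of the
parameters. These powers and all constants may depend on $\omega$.

Throughout, $n\ge2$ and $b\ge1$ are integers, $A$ is the matrix of Theorem
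\ref{thmain}, and
$$R=n2^b\ge||A||_{\infty},\qquad \chi(x)=\det(xI-A).$$

The invariant factors $f_1,f_2,\dots$ of $A$ are monic polynomials in $\Z[x]$.
We order them so that $f_{i+1}$ divides $f_i$ and pad the list with ones. Thus
$f_1$ is the minimal polynomial, $\prod_if_i=\chi$, and $\deg f_i\le n/i$.

A monic polynomial $g=\sum_ig_ix^i\in\Z[x]$ is {\em tame} if
$\sum_i|g_i|R^i\le(2R)^{\deg g}$. A product of tame polynomials is tame. Every
monic divisor of $\chi$ in $\Z[x]$ is tame, because its roots have absolute
values at most $R$. Clearly
\begin{equation}\label{eqtame}
||g(A)||_{\infty}\le(2R)^{\deg g}\quad\text{if $g$ is tame}.
\end{equation}

A {\em balanced residue} modulo $q$ is a representative in $(-q/2,q/2]$.

From now on $U$ and $V$ are $n\times n$ matrices with entries in
$\{1,\dots,64n^2\}$, and $U_m$ and $V_m$ consist of their first $m$ columns.
The moments of width $m$ are $V_m^TA^kU_m$. Their entries have absolute values
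at most
\begin{equation}\label{eqmom}
n(64n^2)^2R^k\le R^{k+10}.
\end{equation}

$\mathcal K_L(A,W)=(W~|~AW~|~\dots~|~A^{L-1}W)$ is a block Krylov matrix, and
$\mathcal L_L(A,W)$ is the set of the integer linear combinations of its
columns. This set is $\{0\}$ if $W$ has no columns.

$\mathcal R(M)$ is the range of a matrix $M$ over $\Q$.

\bigskip

\noindent{\Large \bf \em PART I: The Algorithms}

%------------------------------------------------------------------------------
\section{Computation of the Moments}\label{smom}

\subsection{Block Hankel systems modulo a prime power}\label{shank}

\begin{theorem}\label{thsolve}
Let $q=p^e$ for a prime $p$, and let $m'\le m$. Let
$H=(H_{k+l})_{k,l=0}^{L-1}$ be a block Hankel matrix with blocks in
$\Z^{m\times m'}$, and let $B\in\Z^{mL\times m}$. There is a deterministic
algorithm that reads $H$ and $B$ modulo $q$, performs
$\sO(m^{\omega}L\log q)$ bit operations, and either fails or outputs an
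integer matrix $X$ such that $HX\equiv B\pmod q$. It does not fail if
\begin{equation}\label{eqsolv}
\mathcal R(B)\subseteq\mathcal R(H)\quad\text{and}\quad
\rank(H\bmod p)=\rank(H).
\end{equation}
\end{theorem}

\begin{proof}
First let $e=1$ and work over $\F_p$. Let $B_0,\dots,B_{L-1}$ be the
$m\times m$ blocks of $B$. Write $H(z)=\sum_kH_kz^k$ and $B(z)=\sum_kB_kz^k$,
and associate with a block vector $\xi=(\xi_l)_{l<L}$ the polynomial vector
$\xi(z)=\sum_l\xi_lz^{L-1-l}$. For $c\in\F_p^m$, the equation $H\xi=Bc$ holds
if and only if
$$H(z)\xi(z)-y(z)-z^{L-1}B(z)c\equiv0\pmod{z^{2L-1}}$$
for some vector $y(z)$ of degree at most $L-2$. Compute a reduced basis of all
polynomial solutions $(\xi,y,c)$ of this congruence, for the shifted degree
$\max\{\deg\xi,\ 1+\deg y,\ L-1+\deg c\}$ (Fact \ref{faappr}).

We need the solutions of shifted degree at most $L-1$. They are spanned by the
vectors $z^iw$ of such degree, where $w$ is a basis vector. If $i>0$, then the
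$c$-part of $w$ vanishes. Hence, if $HX=B$ is consistent, the $c$-parts of the
basis vectors of shifted degree at most $L-1$ span $\F_p^m$. Find constant
combinations of these at most $3m$ vectors whose $c$-parts form $I_m$. Their
$\xi$-parts form a solution $X$. Fail if there are no such combinations. All
this takes $\sO(m^{\omega}L\log p)$ bit operations.

For $e>1$ let $e_1=\lceil e/2\rceil$. Recursively solve
$HX'\equiv B\pmod{p^{e_1}}$. Then solve $HX''\equiv B'\pmod{p^{e-e_1}}$ for
$B'=(B-HX')/p^{e_1}$, and output $X'+p^{e_1}X''$. The matrix $HX'\bmod q$ is a
part of a product of two polynomial matrices. By Fact \ref{famul}, each of the
$O(\log(2e))$ levels of the recursion costs $\sO(m^{\omega}L\log q)$.

Finally assume (\ref{eqsolv}) and let $\Lambda=\mathcal R(H)\cap\Z^{mL}$. The
image of $\Lambda$ modulo $p$ has dimension at most $\rank(H)$ and contains
the range of $H\bmod p$. So it is equal to that range. If the columns of $B$
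lie in $\Lambda$, then so do those of $B'$. Therefore all the systems modulo
$p$ that arise in the recursion are consistent.
\end{proof}

We call this algorithm {\em the Hankel solver}. Whenever a subroutine fails,
the algorithm that has called it stops and outputs FAILURE.

\subsection{Extension of a sequence of moments}\label{sextend}

\begin{algorithm}\label{algext} {\bf Extension modulo $q$.}
\begin{description}
\item[{\sc Input:}] A power $q$ of a prime $p$ and matrices
$S_0,\dots,S_{2L-1}\in\Z^{m\times m}$.
\item[{\sc Output:}] FAILURE or integer matrices $S_0,\dots,S_{6L-1}$.
\item[{\sc Computations:}] $~$
\begin{enumerate}
\item Apply the Hankel solver to the system
\begin{equation}\label{eqrec}
\sum_{l=0}^{L-1}S_{k+l}X_l\equiv S_{k+L}\pmod q,\qquad k=0,\dots,L-1.
\end{equation}
\item Form $F(z)=I_m-\sum_{l<L}X_lz^{L-l}$ and
$E(z)=\big(\sum_{k<L}S_kz^k\big)F(z)\bmod z^L$.
\item Output the balanced residues modulo $q$ of the first $6L$ coefficients
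of the power series $E(z)F(z)^{-1}$.
\end{enumerate}
\end{description}
\end{algorithm}

Modulo $q$, the output is the continuation of the input by the recurrence
(\ref{eqrec}). For inputs of $O(\log q)$ bits, the cost is
$\sO(m^{\omega}L\log q)$ by Theorem \ref{thsolve} and Fact \ref{famul}.

\subsection{Recursive narrowing of the border}\label{snarrow}

Let $h=\lceil\log_2n\rceil$ and define the integers $0=i_0<i_1<\dots<i_s=h$ by
\begin{equation}\label{eqsched}
i_{j+1}=\min\{h,\ \lfloor\omega i_j/2\rfloor+1\}.
\end{equation}
Here $i_1=1$, and $i_{j+1}>(\omega/2)i_j$ until $h$ is reached. Since
$\omega>2$, it follows that
\begin{equation}\label{eqs}
s\le2+\log_{\omega/2}h\quad\text{and}\quad 3^s=O(h^{O(1)}).
\end{equation}
Let $N=\lceil Cn^4\log_2R\rceil$, for a constant $C\ge1$ that we choose in the
proof of Theorem \ref{thprob}.

The next algorithm maintains a {\em state} $(m,L,q;S_0,\dots,S_{2L-1})$. The
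stored matrices $S_k$ are meant to be the moments of width $m$. We call the
state {\em exact} if they are. A {\em record} is a copy of a state together
with a new width $m'\le m$.

\begin{algorithm}\label{algmom} {\bf Recursive randomized augmentation.}
\begin{description}
\item[{\sc Input:}] The matrix $A$ and the bound $b$.
\item[{\sc Output:}] FAILURE, or a prime $p$, a final state of width $1$, and
$s+1$ records.
\item[{\sc Initialization:}]
Choose the entries of $U$ and $V$ in $\{1,\dots,64n^2\}$ and a prime
$p\in(N,2N]$, all uniformly and independently. Fail if $U$ or $V$ is singular
modulo $p$. Set $m=n$ and $L=2$, let $q$ be the least power of $p$ such that
$q\ge R^{24\cdot3^s}$, and compute $S_k=V^TA^kU$ for $k=0,1,2,3$.
\item[{\sc Computations:}] $~$
\begin{enumerate}
\item For $i=1,\dots,h$ do the following.
\begin{enumerate}
\item {\em Doubling.} Apply Algorithm \ref{algext} and keep the first $4L$
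matrices. Then replace $L$ by $2L$ and $q$ by $q^2$.
\item {\em Narrowing}, only if $i\in\{i_1,\dots,i_s\}$. Record the state
together with $m'=\lceil n/2^i\rceil$. Apply Algorithm \ref{algext} and keep
the leading $m'\times m'$ blocks of all the $6L$ matrices. Then replace $L$ by
$3L$ and $m$ by $m'$.
\end{enumerate}
\item Record the final state together with $m'=0$.
\end{enumerate}
\end{description}
\end{algorithm}

After $i$ doublings and $j\le s$ narrowings we have $L=2^{i+1}3^j$ and
$q\ge R^{24\cdot3^s2^i}$. Hence every state satisfies
\begin{equation}\label{eqinv}
q\ge R^{12L}\quad\text{and}\quad L\ge\lfloor n/m\rfloor+1.
\end{equation}
A record with $m'\ge1$ also satisfies $L\ge\lfloor n/m'\rfloor+1$. In the
final state $m=1$ and $L>n$. The sequence of the pairs $(m,L)$ does not depend
on the random choices.

\begin{lemma}\label{lecost}
Every state satisfies $m^{\omega}L\log q=\sO(n^{\omega}b)$. The expected bit
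cost of Algorithm \ref{algmom} is $\sO(n^{\omega}b)$.
\end{lemma}

\begin{proof}
Consider the state after $i$ doublings and $j$ narrowings. Then
$m=\lceil n/2^{i_j}\rceil\le2n/2^{i_j}$, and $2i\le\omega i_j+2$ by
(\ref{eqsched}). By (\ref{eqs}), both $L/2^i$ and $(\log q)/(2^ib)$ are
polylogarithmic in $nb$. It remains to note that
$$m^{\omega}4^i\le(2n)^{\omega}2^{2i-\omega i_j}\le32n^{\omega}$$
and that there are $h+s=O(\log n)$ calls of Algorithm \ref{algext}.
\end{proof}

%------------------------------------------------------------------------------
\section{Recovery and Certification of the Characteristic Polynomial}
\label{srecov}

\subsection{Candidates for the invariant factors}\label{scand}

\begin{algorithm}\label{algcand} {\bf Lifting the Frobenius form.}
\begin{description}
\item[{\sc Input:}] The matrix $A$, the prime $p$, and the final state
$(1,L,q;S_0,\dots,S_{2L-1})$ of Algorithm \ref{algmom}.
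\item[{\sc Output:}] FAILURE or monic polynomials
$r,\tilde f_1,\tilde f_2,\ldots\in\Z[x]$.
\item[{\sc Computations:}] $~$
\begin{enumerate}
\item Compute the invariant factors $\bar f_1,\bar f_2,\dots$ of $A\bmod p$
and let $\delta=\deg\bar f_1$.
\item Apply the Hankel solver to the system
$\sum_{l<\delta}S_{k+l}c_l\equiv S_{k+\delta}\pmod q$, $0\le k<\delta$. Let
$\mu=x^{\delta}-\sum_lc_lx^l$, where the $c_l$ are balanced residues. Fail
unless $\mu$ is tame.
\item Compute $r=r_0=\mu/\gcd(\mu,\mu')$. Fail unless $r$ is tame and is
squarefree modulo $p$.
\item For $i=1,2,\dots$, as long as $\bar f_i\ne1$, do the following.
\begin{enumerate}
\item Compute the squarefree decomposition
$\bar f_i=\prod_{k\ge1}\bar a_k^{\,k}$ and the quotient
$\bar a_0=(r_{i-1}\bmod p)/\prod_{k\ge1}\bar a_k$. Fail if the division is not
exact.
\item Lift the coprime factorization $r_{i-1}\equiv\prod_{k\ge0}\bar a_k$ from
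the modulus $p$ to the modulus $q$. Let $a_k$ be the lifted monic factors,
with balanced coefficients. Fail unless all of them are tame.
\item Set $r_i=\prod_{k\ge1}a_k$ and $\tilde f_i=\prod_{k\ge1}a_k^k$.
\end{enumerate}
\item Set all the remaining polynomials $\tilde f_i$ equal to $1$.
\end{enumerate}
\end{description}
\end{algorithm}

Stage 1 costs $\sO(n^{\omega}\log p)$ by Fact \ref{fafrob}. The other stages
have the expected cost $\sO(n^2b)$ by Theorem \ref{thsolve} and Fact
\ref{fapoly}, because $\log q=\sO(nb)$ and $\sum_i\deg r_{i-1}\le2n$.

\begin{lemma}\label{lecand}
(i) If Algorithm \ref{algcand} does not fail, then every $\tilde f_i$ is tame,
$\tilde f_i\bmod p=\bar f_i$, and every root of $\tilde f_i$ is a root of $r$.

(ii) Suppose that the final state is exact and that $\bar f_i=f_i\bmod p$ for
all $i$. Suppose also that $p$ divides neither $\det(S_{k+l})_{k,l<\deg f_1}$
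nor the discriminant of the squarefree part of $f_1$. Then the algorithm does
not fail, and $\tilde f_i=f_i$ for all $i$.
\end{lemma}

\begin{proof}
By (\ref{eqinv}) we have $q>2(2R)^n$. So a tame polynomial of degree at most
$n$ coincides with its balanced residue modulo $q$.

(i) The polynomials $r_{i-1}$ and $\prod_{k\ge0}a_k$ are tame and congruent
modulo $q$, and hence equal. By induction on $i$, all the polynomials $a_k$
divide $r$. The claims follow.

(ii) The system of Stage 2 is nonsingular modulo $p$, and the coefficients of
$f_1$ give its solution. Hence $\mu=f_1$, and $r$ passes the tests of Stage 3.
Assume inductively that $r_{i-1}$ divides $r$ and is divisible by the
squarefree part of $f_i$. Let $f_i=\prod_{k\ge1}(a_k^*)^k$ be the squarefree
decomposition in $\Z[x]$, and let $a_0^*=r_{i-1}/\prod_{k\ge1}a_k^*$. Since
$r$ is squarefree modulo $p$, the polynomials $a_k^*$ stay squarefree and
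pairwise coprime modulo $p$. Thus $a_k^*\bmod p=\bar a_k$. They are tame as
divisors of $\chi$, and so the uniqueness of Hensel lifting gives $a_k=a_k^*$.
Therefore $\tilde f_i=f_i$, and $r_i$ is the squarefree part of $f_i$, which
completes the inductive step.
\end{proof}

\subsection{The certificate}\label{scert}

\begin{definition}\label{deffit}
Consider a record $(m,L,q;S_0,\dots,S_{2L-1};m')$, and let $J$ consist of the
first $m'$ columns of $I_m$. A monic polynomial $g=\sum_ig_ix^i\in\Z[x]$ of
degree at most $L$ {\em fits} this record if both systems
\begin{equation}\label{eqfit}
\sum_{l<L}S_{k+l}JX_l\equiv\sum_ig_iS_{k+i},\qquad
\sum_{l<L}S_{k+l}^TJY_l\equiv\sum_ig_iS_{k+i}^T\pmod q,
\end{equation}
where $k=0,\dots,L-1$, have solutions $X_l,Y_l\in\Z^{m'\times m}$. For $m'=0$
this means that the right-hand sides vanish modulo $q$.
\end{definition}

\begin{algorithm}\label{algmain} {\bf Certified characteristic polynomial.}
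\begin{description}
\item[{\sc Input:}] The matrix $A$ and the bound $b$.
\item[{\sc Output:}] FAILURE, or the polynomials $\tilde f_i$ and
$\tilde\chi=\prod_i\tilde f_i$.
\item[{\sc Computations:}] $~$
\begin{enumerate}
\item Apply Algorithms \ref{algmom} and \ref{algcand}.
\item For every record, let $g=\tilde f_{m'+1}$ and apply the Hankel solver to
both systems (\ref{eqfit}). For $m'=0$ test them directly and fail unless they
hold.
\item Output the polynomials $\tilde f_i$ and their product.
\end{enumerate}
\end{description}
\end{algorithm}

Stage 2 is well defined because
$\deg\tilde f_{m'+1}=\deg\bar f_{m'+1}\le n/(m'+1)\le L$. The right-hand sides
of (\ref{eqfit}) are obtained from $m^2$ products of scalar polynomials modulo
$q$. Theorem \ref{thsolve} and Lemma \ref{lecost} now give the following
bound.

\begin{corollary}\label{cocost}
The expected bit cost of Algorithm \ref{algmain} is $\sO(n^{\omega}b)$.
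\end{corollary}

\bigskip

\noindent{\Large \bf \em PART II: Analysis of Recursive Augmentation}

%------------------------------------------------------------------------------
\section{Analysis of Augmentation Modulo an Integer}\label{scomp}

This section uses no randomness. Its results hold for every choice of $U$, $V$
and $p$.

\subsection{Complete borders}\label{scb}

\begin{definition}\label{defcomp}
Let $G\in\Z[x]$ be monic of degree at most $L$. The border of width $m$ is
{\em $(G,L,q)$-complete} if
$$G(A)\Z^n\subseteq\mathcal L_L(A,U_m)+q\Z^n\quad\text{and}\quad
G(A^T)\Z^n\subseteq\mathcal L_L(A^T,V_m)+q\Z^n.$$
\end{definition}

The first lemma raises the precision.

\begin{lemma}\label{lesq}
A $(G,L,q)$-complete border is $(G^2,2L,q^2)$-complete.
\end{lemma}

\begin{proof}
Write $\mathcal L_k=\mathcal L_k(A,U_m)$. Since $\deg G\le L$, we have
$$G(A)^2\Z^n\subseteq G(A)\mathcal L_L+qG(A)\Z^n
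\subseteq\mathcal L_{2L}+q(\mathcal L_L+q\Z^n)
\subseteq\mathcal L_{2L}+q^2\Z^n.$$
The same argument applies to $A^T$ and $V_m$.
\end{proof}

The second lemma shows that a relation among the moments holds forever once it
holds for $L$ steps.

\begin{lemma}\label{leobs}
Let the border of width $m$ be $(G,L,q)$-complete. Let $W$ be an integer
matrix such that $V_m^TA^kW\equiv O\pmod q$ for $k=0,\dots,L-1$. Then

(a) $G(A)W\equiv O\pmod q$, and

(b) $V_m^TA^kW\equiv O\pmod q$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Apply the second inclusion of Definition \ref{defcomp} to the coordinate
vectors and transpose. This gives integer matrices $Z_k$ such that
$G(A)\equiv\sum_{k<L}Z_kV_m^TA^k\pmod q$, and part (a) follows. Since $G$ is
monic, we can write $x^k=u(x)G(x)+v(x)$ in $\Z[x]$ with $\deg v<L$. Then
$V_m^TA^kW\equiv V_m^Tv(A)W\equiv O\pmod q$.
\end{proof}

The third lemma narrows the border.

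\begin{lemma}\label{lenar}
Suppose that a polynomial $g$ fits a record $(m,L,q;S_0,\dots,S_{2L-1};m')$ of
an exact state and that the border of width $m$ is $(G,L,q)$-complete. Then
the border of width $m'$ is $(gG^2,3L,q)$-complete.
\end{lemma}

\begin{proof}
Clearly $\deg(gG^2)\le3L$. The first system of (\ref{eqfit}) says that the
matrix
$$W=g(A)U_m-\sum_{l<L}A^lU_{m'}X_l$$
satisfies the assumption of Lemma \ref{leobs}. By part (a) of that lemma,
$$G(A)g(A)U_m\equiv\sum_{l<L}G(A)A^lU_{m'}X_l\pmod q.$$
So the columns of $(gG)(A)U_m$ lie in $\mathcal L_{2L}(A,U_{m'})+q\Z^n$.
Polynomials in $A$ commute, and therefore
$$(gG^2)(A)\Z^n\subseteq(gG)(A)\,\mathcal L_L(A,U_m)+q\Z^n
\subseteq\mathcal L_{3L}(A,U_{m'})+q\Z^n.$$
The substitution $(A,U,V)\to(A^T,V,U)$ preserves Definition \ref{defcomp} and
transposes the moments. Hence the second system of (\ref{eqfit}) gives the
other inclusion.
\end{proof}

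\subsection{A wrong polynomial is never accepted}\label{ssound}

\begin{theorem}\label{thexact}
Consider any state $(m,L,q;S_0,\dots,S_{2L-1})$ reached by Algorithm
\ref{algmom}. Suppose that, for every narrowing completed so far, we are given
a polynomial that fits its record. Then the state is exact, and the border of
width $m$ is $(G,L,q)$-complete, where $G$ is a product of powers of the given
polynomials.
\end{theorem}

\begin{proof}
We use induction along the run. The initial state is exact. Its border is
$(1,2,q)$-complete because $U$ and $V$ are invertible modulo $q$.

Let the claim hold for a state, and let Algorithm \ref{algext} be applied to
it with no failure. By (\ref{eqrec}), the matrix
$W=A^LU_m-\sum_{l<L}A^lU_mX_l$ satisfies the assumption of Lemma \ref{leobs}.
By part (b) of that lemma, the true moments satisfy the recurrence
(\ref{eqrec}) for all $k\ge0$. So the $6L$ output matrices are congruent to
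the true moments modulo $q$. By (\ref{eqmom}), (\ref{eqinv}) and the bound
$L\ge2$, the entries of these moments have absolute values at most
$R^{6L+9}<q/2$. Hence the output matrices are equal to the true moments, and
the next state is exact.

Completeness of its border follows from Lemma \ref{lesq} in the case of
doubling and from Lemma \ref{lenar} in the case of narrowing.
\end{proof}

\begin{theorem}\label{thsound}
If Algorithm \ref{algmain} does not fail, then $\tilde\chi=\chi$.
\end{theorem}

\begin{proof}
Every record is fitted by one of the polynomials $\tilde f_i$. Apply Theorem
\ref{thexact} to the final state and then Lemma \ref{lenar} to the last
record. We find that the border of width $0$ is $(G,3L,q)$-complete, where $L$
and $q$ belong to the final state and $G$ is a product of powers of the
$\tilde f_i$. This means that $G(A)\equiv O\pmod q$.

By Lemma \ref{lecand}(i), the polynomial $G$ is tame. So (\ref{eqtame}) and
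(\ref{eqinv}) give $||G(A)||_{\infty}\le(2R)^{3L}<q$, and hence $G(A)=O$. Thus
every eigenvalue of $A$ is a root of some $\tilde f_i$, and so of $r$.

Let $\rho_1,\rho_2,\dots$ be the monic irreducible factors of $r$ in $\Z[x]$.
We have shown that $\chi=\prod_j\rho_j^{\alpha_j}$ and
$\tilde\chi=\prod_j\rho_j^{\beta_j}$ for some nonnegative integers $\alpha_j$
and $\beta_j$. Both polynomials reduce to $\prod_i\bar f_i$ modulo $p$. Since
$r$ is squarefree modulo $p$, the reductions of the $\rho_j$ are nonconstant
and pairwise coprime. Therefore $\alpha_j=\beta_j$ for all $j$.
\end{proof}

\begin{remark}\label{resched}
The polynomials $G$ occur only in the proof and are never computed. Doubling
preserves the ratio $(\log q)/L$, whereas narrowing divides it by $3$. This is
the reason for the reserve factor $3^s$ in the initial precision and for the
sparse schedule (\ref{eqsched}).
\end{remark}

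%------------------------------------------------------------------------------
\section{Analysis of the Random Choices}\label{srand}

\subsection{What a generic border captures}\label{sgen}

In \cite{PZ14} a random border compensates for as many small singular values
as its width. The next theorem is an algebraic counterpart: a generic border
of width $m$ accounts for the $m$ largest invariant factors. We say that a
Krylov matrix $\mathcal K_l(A,W)$ has {\em maximal rank} if no other rational
matrix of the same size as $W$ gives a larger rank.

\begin{theorem}\label{thgen} (Cf. \cite{V97}, \cite{KV04}.)
Let $1\le m\le n$, $l=\lfloor n/m\rfloor+1$, and $W\in\Q^{n\times m}$. Suppose
that $\mathcal K_l(A,W)$ and $\mathcal K_n(A,W)$ have maximal ranks. Then the
space $\mathbb K=\mathcal R(\mathcal K_l(A,W))$

(a) is invariant under $A$, and

(b) contains $\mathcal R(f_{m+1}(A))$.
\end{theorem}

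\begin{proof}
Write $M(W)=\mathcal K_l(A,W)$. This matrix depends linearly on $W$. It has
$ml>n$ columns, and so $M(W)y=0$ for some $y\ne0$.

We claim that $M(W')y\in\mathbb K$ for all $W'\in\Q^{n\times m}$. Choose
vectors $y_1,\dots,y_{\nu}$ whose images under $M(W)$ form a basis of
$\mathbb K$. If the claim were false, then the $\nu+1$ vectors
$M(W+\theta W')y_1,\dots,M(W+\theta W')y_{\nu}$ and $M(W')y$ would be
independent for $\theta=0$, and so for all but finitely many $\theta$. For
$\theta\ne0$ all of them lie in the range of $M(W+\theta W')$, because
$M(W+\theta W')y=\theta M(W')y$. This contradicts the maximality of the rank.

The coordinates of $y$ are the coefficients of polynomials $P_1,\dots,P_m$ of
degrees less than $l$, not all zero, such that $M(W')y=\sum_jP_j(A)w_j'$ for
the columns $w'_j$ of $W'$. Fix $j$ such that $P_j\ne0$. The claim implies
that $\mathcal R(P_j(A))\subseteq\mathbb K$. Dividing $x^k$ by $P_j$ with a
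remainder, we see that $\mathcal R(A^kW)\subseteq\mathbb K$ for all $k$. This
proves part (a) and shows that $\mathbb K=\mathcal R(\mathcal K_n(A,W))$.

As a module over $\Q[x]$, the space $\Q^n$ is the direct sum of the cyclic
modules $\Q[x]/(f_i)$. Compare $W$ with the matrix formed by generators of the
first $m$ summands. Maximality gives $\dim\mathbb K\ge\sum_{i\le m}\deg f_i$.
Write $f=f_{m+1}$. The module $\mathbb K/f(A)\mathbb K$ has $m$ generators and
is annihilated by $f$, and so its dimension is at most $m\deg f$. Hence
$$\dim f(A)\mathbb K\ \ge\ \sum_{i\le m}(\deg f_i-\deg f)\ =\ \dim f(A)\Q^n.$$
Thus $f(A)\Q^n=f(A)\mathbb K\subseteq\mathbb K$, which is part (b).
\end{proof}

\subsection{The probability of success}\label{sprob}

\begin{theorem}\label{thprob}
For a sufficiently large constant $C$, with probability at least $3/4$
Algorithm \ref{algmain} does not fail and outputs $\tilde f_i=f_i$ for all
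$i$.
\end{theorem}

\begin{proof}
{\em The choice of the border.} Call the pair $(U,V)$ good if the following
conditions hold.
\begin{enumerate}
\item For $m=1,\dots,n$, the assumptions of Theorem \ref{thgen} hold for
$(A,U_m)$ and for $(A^T,V_m)$.
\item $\det U\det V\ne0$.
\item $\Delta=\det(V_1^TA^{k+l}U_1)_{k,l<\deg f_1}\ne0$.
\end{enumerate}
Here $\Delta$ is a nonzero polynomial in the entries of $U_1$ and $V_1$.
Indeed, take a vector $u$ with the minimal polynomial $f_1$. Take $v$ such
that $v^TA^ku$ equals $0$ for $k<\deg f_1-1$ and equals $1$ for
$k=\deg f_1-1$. Then the determinant is $\pm1$.

Condition 1 follows from the nonvanishing of $4n$ minors, each of which is a
nonzero polynomial of degree at most $n$. So the pair is good whenever a
certain nonzero polynomial of degree at most $4n^2+4n\le6n^2$ does not vanish
at it. By the Schwartz--Zippel lemma, the pair is good with probability at
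least $1-6/64>7/8$.

\medskip

{\em The choice of the prime.} Fix a good pair. Let $\Phi$ be the Frobenius
form of $A$, that is, the block diagonal matrix of the companion matrices of
the $f_i$. The equation $AP=P\Phi$ is a homogeneous system in $n^2$ unknowns
with coefficients of $O(n\log R)$ bits. By Cramer's rule and Hadamard's bound,
its solution space has an integer basis with entries of $O(n^3\log R)$ bits.
On this space $\det P$ is a nonzero polynomial of degree $n$. Hence some
combination $P$ of the basis matrices, with coefficients in $\{0,\dots,n\}$,
is nonsingular, and $\log|\det P|=O(n^4\log R)$. If $p$ does not divide
$\det P$, then $A$ and $\Phi$ are similar modulo $p$, and so
$\bar f_i=f_i\bmod p$ for all $i$.

Next consider the block Hankel matrices of all the systems (\ref{eqrec}) and
(\ref{eqfit}), formed with the true moments. There are $O(\log n)$ of them,
and they do not depend on $p$. Each is a product of a transposed Krylov matrix
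and a Krylov matrix, and so has rank at most $n$. In each of them fix a
nonzero minor of the largest order (equal to $1$ if the rank is $0$). By
(\ref{eqmom}) and (\ref{eqs}), these minors have $\sO(n^2)\log R$ bits
overall.

Let $\Omega$ be the product of these minors, $\det P$, $\det U$, $\det V$,
$\Delta$, and the discriminant of the squarefree part of $f_1$. The last
factor is at most $(2R)^{n^2}$ in absolute value. Thus $\Omega\ne0$ and
$\log|\Omega|=O(n^4\log R)$, with a constant independent of $C$. At most
$\log|\Omega|/\log N$ primes in $(N,2N]$ divide $\Omega$, whereas this
interval contains order of $N/\log N$ primes. Choose $C$ so large that $p$
divides $\Omega$ with probability at most $1/8$.

\medskip

{\em The run.} Suppose that the pair is good and that $p$ does not divide
$\Omega$. Then the initialization does not fail, and the rank condition of
(\ref{eqsolv}) holds for all the Hankel matrices above.

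Consider an exact state. By (\ref{eqinv}) and Theorem \ref{thgen}(a), the
columns of $A^LU_m$ lie in $\mathcal R(\mathcal K_L(A,U_m))$. Multiplying by
$\mathcal K_L(A^T,V_m)^T$, we obtain the range condition of (\ref{eqsolv}) for
the system (\ref{eqrec}). So Algorithm \ref{algext} does not fail on this
state.

Consider a record of an exact state, and let $g=f_{m'+1}$. If $m'\ge1$, then
$L\ge\lfloor n/m'\rfloor+1$, and by Theorem \ref{thgen}(b) the columns of
$g(A)U_m$ lie in $\mathcal R(\mathcal K_L(A,U_{m'}))$. The matrix $A^T$ has
the same invariant factors as $A$, and so the analogous statement holds for
$A^T$ and $V$. Hence both systems (\ref{eqfit}) satisfy (\ref{eqsolv}), and
the Hankel solver solves them. If $m'=0$, then $g(A)=f_1(A)=O$, and the
right-hand sides vanish. In both cases $f_{m'+1}$ fits the record.

By induction along the run and Theorem \ref{thexact}, Algorithm \ref{algmom}
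does not fail and all its states are exact. Lemma \ref{lecand}(ii) then gives
$\tilde f_i=f_i$ for all $i$. Finally, Stage 2 of Algorithm \ref{algmain}
succeeds by the previous paragraph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Repeat Algorithm \ref{algmain} until it does not fail. By Theorem
\ref{thprob}, the expected number of trials is at most $4/3$, and so Corollary
\ref{cocost} bounds the cost. Part (i) is Theorem \ref{thsound}. Part (ii)
follows from Theorem \ref{thprob} applied to the first trial.
\end{proof}

\bigskip

\noindent{\Large \bf \em PART III: Extensions and Summary}

%------------------------------------------------------------------------------
\section{Two Extensions}\label{sext}

\subsection{Eigenvalues and singular values}\label{seig}

\begin{proof}[Proof of Corollary \ref{coeig}]
Compute $\chi$ and write $\chi=x^{n-\nu}\chi_0$ where $\chi_0(0)\ne0$. This
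gives the zero eigenvalues exactly, and we can assume that $\nu\ge1$. Let
$R_1$ be the power of $2$ in $[R,2R)$, and let $P(z)=R_1^{-\nu}\chi_0(R_1z)$.
The roots $z_1,\dots,z_{\nu}$ of $P$ lie in the unit disc, and so
$||P||_1\le2^{\nu}$. Since $\chi_0(0)$ is a nonzero integer,
$\prod_i|z_i|\ge R_1^{-\nu}$.

Set $\epsilon=2^{-\tau}/(8n)$ and
$\beta=\lceil n\log_2(4R_1/\epsilon)\rceil+1$. By Fact \ref{faroot}, we can
compute numbers $\tilde z_i$ such that $\tilde P=\prod_i(z-\tilde z_i)$
satisfies $||P-\tilde P||_1\le2^{\nu-\beta}$. The cost is
$\sO(n\beta)=\sO(n^2(b+\tau))$.

Let $D$ be the union of the discs $|z-z_i|\le\epsilon|z_i|$. On its boundary
$|z|\le2$, and
$$|P(z)|\ge\epsilon^{\nu}\prod_i|z_i|\ge(\epsilon/R_1)^{\nu}
>4^{\nu}2^{-\beta}\ge|P(z)-\tilde P(z)|.$$
So no root of $P+\theta(\tilde P-P)$ meets this boundary for $0\le\theta\le1$.
Consequently every connected component of $D$ contains equally many roots of
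$P$ and $\tilde P$. Match the roots within the components.

Any two points $z$ and $z'$ of one disc satisfy $|z/z'-1|\le3\epsilon$. Any
two points of a component are joined by a chain of at most $n$ discs. Hence
the matched roots satisfy
$$|\tilde z_i/z_i-1|\le(1+3\epsilon)^n-1\le6n\epsilon<2^{-\tau}.$$
Output the numbers $R_1\tilde z_i$. For the singular values, apply this
algorithm to $A^TA$, with $\tau+2$ in place of $\tau$, and approximate the
square roots of the absolute values of its outputs.
\end{proof}

\begin{remark}\label{retau}
The cost stays $\sO(n^{\omega}b)$ for all $\tau\le n^{\omega-2}b$. In
particular, one computation locates all the wide relative gaps between the
singular values, and so the numerical ranks used in \cite{PZ14}, however small
these singular values are.
\end{remark}

\subsection{Polynomial matrices}\label{spol}

\begin{theorem}\label{thpol}
Let $\F$ be a field over which $n\times n$ matrices can be multiplied in
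$O(n^{\omega})$ operations, for a fixed $\omega\in(2,3]$. Let
$A\in\F[t]^{n\times n}$ have degree at most $d$, where $d\ge1$. Suppose that
$\F$ has characteristic $0$ or greater than $n$, and that we can sample
uniformly from a set of at least $Cn^4d$ of its elements, for a sufficiently
large constant $C$. Then the outputs (i) and (ii) of Theorem \ref{thmain} can
be computed in an expected number $\sO(n^{\omega}d)$ of operations in $\F$.
\end{theorem}

\begin{proof}
Replace $\Z$ by $\F[t]$, $\Q$ by $\F(t)$, and balanced residues by remainders.
Draw the entries of $U$ and $V$ and an element $\alpha$ from the given set.
Let $p=t-\alpha$, so that $\F$ replaces $\F_p$. Start with
$q=p^{24\cdot3^sd}$, so that $\deg q\ge12Ld$ in every state. Bound
(\ref{eqmom}) becomes $\deg_t(V_m^TA^kU_m)\le kd$.

Give $t$ the weight $1$ and $x$ the weight $d$. A polynomial $g$ that is monic
in $x$ has weighted degree at least $d\deg_xg$. Call it tame if equality
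holds. The polynomial $\chi$ is tame, and weighted degrees add under
multiplication. So products of tame polynomials and monic divisors of $\chi$
are tame. Bound (\ref{eqtame}) becomes $\deg_tg(A)\le d\deg_xg$. Hence the
moments in Theorem \ref{thexact}, the tame polynomials in Lemma \ref{lecand},
and the matrix $G(A)$ in Theorem \ref{thsound} are again determined by their
residues modulo $q$.

The assumption on the characteristic ensures that the squarefree computations
of Algorithm \ref{algcand} are valid and that squarefree polynomials of degree
at most $n$ in $x$ have nonzero discriminants. In the proof of Theorem
\ref{thprob}, replace $\{0,\dots,n\}$ by any $n+1$ elements of $\F$. Cramer's
rule now shows that $\Omega$ is a nonzero polynomial of degree $O(n^4d)$, and
so $\Omega(\alpha)=0$ with probability at most $1/8$.

The remaining arguments of Sections \ref{smom}--\ref{srand} use only that the
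ring is a principal ideal domain with an infinite field of fractions. The cost
estimates hold with $\deg q$ and $d$ in place of $\log q$ and $b$, by the
polynomial versions of Facts \ref{famul}--\ref{fapoly}.
\end{proof}

%------------------------------------------------------------------------------
\section{Conclusions}\label{sconc}

For an exactly given matrix, ill-conditioning of the eigenvalues and singular
values does not raise the bit cost of computing them above that of matrix
multiplication, up to polylogarithmic factors. High precision is still used,
but only on borders so narrow that the data always occupy $\sO(n^2b)$ bits.

Our results are asymptotic. We have not optimized the logarithmic factors,
whose powers grow as $\omega$ approaches $2$, and we have performed no
numerical tests. We leave the following questions open.

\begin{enumerate}
\item
Can the Frobenius form be certified at the same cost? Our certificate raises
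the candidates $\tilde f_i$ to powers. So it confirms the eigenvalues and
their algebraic multiplicities, but not the sizes of the Jordan blocks.
\item
Can the border and the prime be chosen deterministically? By Theorem
\ref{thsound}, any choice within the stated ranges is safe to try, because a
bad choice causes a reported failure and not a wrong characteristic
polynomial.
\item
Can structured borders, of the kinds studied in \cite[Section 6]{PZ14}, bring
the cost below $n^{\omega}b$ for sparse or structured inputs? For such inputs
one may hope to start the recursion at a width $m\ll n$.
\end{enumerate}

\bigskip

\noindent{\bf {\LARGE {Appendix}}}
\appendix

%------------------------------------------------------------------------------
\section{Some Known Algorithms}\label{sknown}

Facts \ref{famul}--\ref{fapoly} also hold in the setting of Theorem
\ref{thpol}, with $\F[t]$ and $\F$ in place of $\Z$ and $\F_p$, degrees in
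place of bit lengths, and field operations in place of bit operations.

\begin{fact}\label{famul}
(Kronecker substitution and Newton's iteration; see
\cite[Chapters 8 and 9]{GG13}.)
Two $m\times m$ matrices of degree at most $L$ over $(\Z/q\Z)[z]$ can be
multiplied in $\sO(m^{\omega}L\log q)$ bit operations. The same bound holds
for the inversion modulo $z^L$ of such a matrix with the constant term $I_m$.
\end{fact}

\begin{fact}\label{faappr} \cite{BL94}, \cite{GJV03}, \cite{JNV20}.
Let $M\in\F_p[z]^{m\times k}$ for $m\le k\le3m$, let $\sigma\ge1$, and let
$d_1,\dots,d_k$ be integers between $0$ and $\sigma$. Define the shifted
degree of $w\in\F_p[z]^k$ as $\max_j(\deg w_j+d_j)$. A deterministic algorithm
computes, in $\sO(m^{\omega}\sigma\log p)$ bit operations, a reduced basis
$w^{(1)},\dots,w^{(k)}$ of the module $\{w:Mw\equiv0\bmod z^{\sigma}\}$. Here
``reduced'' means that the shifted degree of any polynomial combination
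$\sum_jc_j(z)w^{(j)}$ is the maximum of the shifted degrees of its terms.
\end{fact}

\begin{fact}\label{fafrob} \cite{S01}.
The invariant factors of a matrix in $\F_p^{n\times n}$ can be computed
deterministically in $\sO(n^{\omega}\log p)$ bit operations.
\end{fact}

\begin{fact}\label{fapoly} \cite[Chapters 6, 11, 14 and 15]{GG13}.

(a) The greatest common divisor of two polynomials in $\Z[x]$, of degrees at
most $n$ and with $\beta$-bit coefficients, and the two cofactors can be
computed by a Las Vegas algorithm at the expected bit cost $\sO(n^2+n\beta)$.

(b) The squarefree decomposition of a polynomial of degree $k<p$ over $\F_p$
can be computed in $\sO(k\log p)$ bit operations.

(c) Let $q$ be a power of $p$. A factorization modulo $p$ of a monic
polynomial of degree $k$ into pairwise coprime monic factors lifts uniquely to
a factorization into monic factors modulo $q$. The lifted factors can be
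computed in $\sO(k\log q)$ bit operations.
\end{fact}

\begin{fact}\label{faroot} \cite{P02}.
Let $P$ be a monic polynomial of degree $\nu$ with all its roots in the unit
disc, and let $\beta\ge\nu\log_2(2\nu)$. In $\sO(\nu\beta)$ bit operations one
can compute numbers $\tilde z_1,\dots,\tilde z_{\nu}$ such that
$||P-\prod_i(z-\tilde z_i)||_1\le2^{-\beta}||P||_1$. Here $||\cdot||_1$ is the
sum of the absolute values of the coefficients.
\end{fact}

\end{document}
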